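# Asymptotic Divergence of Optimally Trained Soft-Constrained Neural Networks for a Dense Class of Densities in Dimension d ≥ 6

Claude

*Autonomous unpublished manuscript*

**Abstract:** The soft-constrained neural network for density estimation (SC-NN-4pdf) fits a normalized network to nearest-neighbor density estimates at the $n$ sample points. Its published convergence proof argues that a global minimizer of the training criterion is close to the true density in $L^2$, and leaves the rate open. We show that global minimizers can diverge instead. The setting is a ball in dimension $d\ge6$, one hidden layer of $m$ logistic units with unrestricted weights, and the prescribed order $\sqrt n$ of neighbors. For each density in a uniformly dense class and each sufficiently large fixed $m$, the approximation error is zero. Yet, with probability tending to one, every nearly optimal network has $L^2$ error at least of order $n^{1/4-1/d}(\log n)^{-1/4}$, and $L^1$ error of exact order $n^{-1/d}$. For these densities we also determine how far above its infimum the criterion must stay for $L^2$ convergence to be possible: the amount is of order $n^{1-2/d}/\log m$. Finally, for every continuous compactly supported density, the condition used in the published theorem to exclude local minima almost surely fails for all large samples.

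**Keywords:** soft-constrained neural network; density estimation; inconsistency; lower bound; ridge function

## 1. Introduction

Density estimation becomes a regression problem once each observation is given a rough density estimate as its target. The SC-NN-4pdf of Trentin [1] uses nearest-neighbor targets, and it normalizes the network so that the result is a probability density function (pdf). Theorem 2 of [2] states that if an architecture approximates the unknown pdf to within $\epsilon_1<\epsilon$ in $L^2$, then the expected $L^2$ error of the trained network is eventually below $\epsilon$. That theorem assumes a kernel condition taken from [3,4] and a bound on the learning rate. Its proof uses both only to conclude that training reaches a global minimum. The rate of convergence is left open in [2].

Positive results exist for related methods. Bos and Schmidt-Hieber [5] bound the risk of uniformly bounded, unnormalized networks fitted to kernel targets. Battey and Liu [6] project a pilot estimate onto a class of mixtures. Zhao and Lai [7] give rates for the nearest-neighbor estimate itself.

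Several ways for least squares to fail are also known. Rare samples can make the expected error of an untruncated fit infinite ([8], Chapter 10). Overfitting noisy labels can cause inconsistency [9], and so can gradient descent that stops at a poor solution [10]. The closest result to ours is Example 1 of [11], in which one particular least-squares minimizer over a ReLU class of fixed size converges in $L^2$ but not uniformly.

The failure established here is stronger in several respects. The number of parameters is fixed, the approximation error is zero, and the targets converge uniformly to the truth. Even so, *every* nearly optimal network diverges in $L^2$ with probability tending to one. This holds on a ball in dimension $d\ge6$, for a dense class of pdfs and all sufficiently large widths. We know of no earlier result of this kind.

The cause is the normalization. Away from the boundary, the targets fall short of unit mass by an amount of order $n^{-1/d}$. The best way to fit them and still integrate to one is to put the missing mass in a tall spike that the sample does not see. The main work is to prove that every other place for this mass is more expensive.

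Section 2 defines the estimator and collects the known results we use. Section 3.1 introduces the densities, and Section 3.2 proves inequalities that limit what a shallow network can do near a sphere. Section 3.3 proves the divergence theorem. Section 3.4 shows that the kernel condition almost surely fails. Section 4 discusses the consequences.

## 2. Materials and Methods

Let $x_1,\dots,x_n$ be independent observations with pdf $p$ on $\mathbb R^d$. As in [2], $p$ is *nonpaltry* over a compact set $X$ if it is continuous on $\mathbb R^d$ and $\int_Xp=1$. The set of such pdfs is $\mathcal P(X)$. We write $P$ for the law of $x_1$ and $P_n$ for the empirical measure, with $L^2$ norms $\|\cdot\|_P$ and $\|\cdot\|_{P_n}$. The norms $\|\cdot\|_{L^l}$ refer to Lebesgue measure on $X$, and $|A|$ is the volume of $A$. Also, $f_\pm=\max(\pm f,0)$ and $a\wedge b=\min(a,b)$.

### 2.1. Review of the Training Criterion

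Let $\sigma(z)=1/(1+e^{-z})$, and let $\mathcal F_m$ be the class of functions $f$ below. A network with parameter vector $\mathbf w$ computes $\varphi=f_+$ and, provided $\int_X\varphi>0$, returns the estimate $\tilde p_{\mathbf w}$:

$$f(x)=a_0+\sum_{j=1}^ma_j\sigma(w_j\cdot x+b_j),\qquad \tilde p_{\mathbf w}=\frac{\varphi}{\int_X\varphi}.\tag{1}$$

Rescaling the $a_j$ shows that $\tilde p_{\mathbf w}$ is itself the positive part of a member of $\mathcal F_m$.

Fix an integer $k\ge1$, and put $k_n=\lfloor k\sqrt n\rfloor$ and $\kappa=k_n/n$. Let $R_i$ be the distance from $x_i$ to its $k_n$-th nearest neighbor among the other observations, and let $v_d$ be the volume of the unit ball. The targets and the criterion of [1,2] are

$$y_i=\frac{\kappa}{v_dR_i^d},\qquad \mathcal L_n(\mathbf w)=\frac12\sum_{i=1}^n\big(y_i-\tilde p_{\mathbf w}(x_i)\big)^2+\frac\rho2\Big(1-\int_X\varphi\Big)^2.\tag{2}$$

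We allow any $\rho\ge0$, possibly depending on $n$. Since the infimum need not be attained, we measure the quality of training by the *gap* $\Gamma_n(\mathbf w)=\mathcal L_n(\mathbf w)-\inf\mathcal L_n$.

Except in Section 3.4, $X$ is the closed unit ball and $d\ge6$. In [2] the domain lies in $[0,1]^d$. The map $x\mapsto(x+(1,\dots,1))/2$ arranges this. It preserves $\mathcal F_m$ and multiplies pdfs, targets and estimates by $2^d$, so it changes only constants.

### 2.2. Known Results Used in the Proofs

First, every polynomial of degree at most $j$ is a uniform limit on $X$ of members of $\mathcal F_m$ when $m\ge(j+1)^d$. The argument is that of [12]. Choose $b$ at which no derivative of $\sigma$ vanishes. Then $x^\alpha$ is a multiple of $\partial_w^\alpha\sigma(w\cdot x+b)|_{w=0}$, which is a limit of difference quotients on the grids $w\in\epsilon\{0,\dots,j\}^d$.

Second, we use Jackson's theorem: a function that is smooth near $X$ lies within uniform distance $O(j^{-s})$ of the polynomials of degree at most $j$, for every $s$.

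Third, the sets $\{x\in X:|f_+(x)-f'(x)|>s,\ |x|\ge s'\}$, with $f,f'\in\mathcal F_m$ and $s,s'\ge0$, form a class of finite Vapnik–Chervonenkis dimension [13]. The relative deviation inequalities ([14], Theorem 5.1) therefore give a constant $K_0=K_0(m,d)\ge1$ with the following property. For $\tau=K_0(\log n)/n$, with probability tending to one, all sets $A$ in the class satisfy

$$P(A)\le2P_n(A)+\tau,\qquad P_n(A)\le2P(A)+\tau.\tag{3}$$

Applying (3) to the level sets of $g=f_+-f'$ gives, for all $T>0$,

$$\big\||g|\wedge T\big\|_P^2\le2\|g\|_{P_n}^2+T^2\tau,\qquad P(|g|>T)\le2T^{-2}\|g\|_{P_n}^2+\tau.\tag{4}$$

## 3. Results

### 3.1. A Dense Class of Densities

The leading bias of a nearest-neighbor density estimate is proportional to $p^{-2/d}\Delta p$ [15]. We consider pdfs for which this bias has negative integral.

**Definition 1.** *A pdf $p\in\mathcal P(X)$ is* deficient *if $p(x)=(1-|x|^2)\pi(x)$ on $X$, where $\pi$ is a polynomial that is positive on $X$, and*

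$$\int_Xp^{-2/d}\Delta p\,dx<0.\tag{5}$$

The integral converges absolutely because $d>2$. Every concave pdf of this form is deficient. The simplest is the Epanechnikov density, proportional to $(1-|x|^2)_+$.

By Section 2.2, a deficient pdf satisfies $\inf_{\mathbf w}\|\tilde p_{\mathbf w}-p\|_{L^\infty}=0$ for every sufficiently large $m$. Each such architecture meets the approximation requirement of [2] for every $\epsilon_1>0$.

**Proposition 1.** *The deficient pdfs are dense in $\mathcal P(X)$ in the uniform norm.*

**Proof.** Let $p_0\in\mathcal P(X)$ and $\epsilon>0$. Since $(p_0-\epsilon)_+$ vanishes near the boundary, the function $\epsilon+(p_0-\epsilon)_+/(1-|x|^2)$ extends continuously to $X$. Choose a polynomial $\pi$ within $\epsilon/2$ of it. Then $\pi>0$, and $p_1=(1-|x|^2)\pi$ is within $3\epsilon$ of $p_0$.

The function $p_2=p_1+\epsilon(1-|x|^{2J})$ has the same form. The Laplacian of $1-|x|^{2J}$ is nonpositive and has integral $-2Jdv_d$. Hence

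$$\int_Xp_2^{-2/d}\Delta p_2\le\int_Xp_1^{-2/d}|\Delta p_1|-2Jdv_d\,\epsilon\,(\max p_1+\epsilon)^{-2/d},$$

which is negative for large $J$. Normalizing $p_2$ preserves this sign and changes it by $O(\epsilon)$. $\square$

### 3.2. Modeling Limitations near the Boundary

The criterion weights errors by $p$, and $\int_X1/p=\infty$ for a deficient pdf. An unrestricted function could therefore spread extra mass along the boundary at negligible cost. This section shows that a shallow network cannot, however large its weights are.

Let $\mathbb S=\partial X$ carry the uniform probability measure $\omega$, and put $\|u\|_W^2=\int_Xu^2(1-|x|^2)\,dx$. An *$N$-ridge sum* is a function $h(x)=\sum_{i=1}^Nh_i(\theta_i\cdot x)$ with $\theta_i\in\mathbb S$ and continuous $h_i$. For any vectors $z_i\perp\theta_i$, its mixed difference vanishes:

$$\sum_{J\subseteq\{1,\dots,N\}}(-1)^{|J|}\,h\Big(x+\sum_{i\in J}z_i\Big)=0.\tag{6}$$

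This way of annihilating ridge sums is classical (see [16]).

**Lemma 1.** *There is a constant $K=K(N,d)$ such that, for every $N$-ridge sum $h$, every $T>0$ and every $s\in[1/2,1]$,*

$$\int_{\mathbb S}\big(|h(sx)|\wedge T\big)\,d\omega(x)\le K\,\big\||h|\wedge T\big\|_W.\tag{7}$$

**Proof.** Since $\|u(s\,\cdot)\|_W\le2^{d/2}\|u\|_W$, we may take $s=1$. Put $F=|h|\wedge T$ and $M_J=\sum_{i\in J}(I-\theta_i\theta_i^{\mathsf T})$. For $\lambda\in[\frac1{4N},\frac1{2N}]$, apply (6) with $z_i=-\lambda(I-\theta_i\theta_i^{\mathsf T})x$. This gives

$$F(x)\le\sum_{J\ne\emptyset}F\big((I-\lambda M_J)x\big).$$

Fix $J\neq\emptyset$ and $i\in J$. Write $M=M_J$ and $A=I-\lambda M$, so that $\frac12I\le A\le I$. Put $\gamma(x)=1-(\theta_i\cdot x)^2$, which is at most $x\cdot Mx$ on $\mathbb S$.

The map $(\lambda,x)\mapsto z=Ax$, for $x\in\mathbb S$ with $Mx\ne0$, is injective. Indeed $Mz\ne0$, so $|(I-\lambda M)^{-1}z|$ is strictly increasing in $\lambda$. Its Jacobian and its image satisfy

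$$\det A\;(x\cdot A^{-1}Mx)\ge2^{-d}\gamma(x),\qquad 1-|z|^2\ge x\cdot(I-A)x\ge\frac{\gamma(x)}{4N}.$$

The Cauchy–Schwarz inequality and a change of variables now give

$$\iint F(Ax)\,d\omega\,d\lambda\le K\|F\|_W\Big(\int_{\mathbb S}\gamma^{-2}d\omega\Big)^{1/2}.$$

The last integral is a multiple of $\int_{-1}^1(1-u^2)^{(d-7)/2}du$, which is finite for $d\ge6$. Summing over $J$ and averaging over $\lambda$ proves (7). $\square$

The constant just obtained is exponential in $N$. Signed integrals admit a much better one. The proof uses orthogonal polynomials on the ball, following the approach of Oskolkov [17] and of Konovalov, Leviatan and Maiorov [18] to ridge approximation of radial functions.

**Lemma 2.** *Let $N\ge2$, $\theta_1,\dots,\theta_N\in\mathbb S$ and $\Delta_i=\Delta-(\theta_i\cdot\nabla)^2$. Suppose that $\|u\|_W<\infty$ and that $\Delta_1\cdots\Delta_Nu=0$ in the open ball, in the sense of distributions. Then, for all $R<1$,*

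$$\Big|\int_{|x|\le R}u\,dx\Big|\le C\sqrt{\log N}\,\|u\|_W,\tag{8}$$

*where $C$ depends only on $d$.*

**Proof.** We first show that a solution that is smooth near $X$ satisfies

$$\Big|\int_{\mathbb S}u\,d\omega\Big|\le CN^{3/2}\|u\|_{L^2}.\tag{9}$$

Let $\Phi_j$ be the positive multiple of $(1-|x|^2)^{2j}\mathbf 1_X$ for which $Z_j=\Delta^j\Phi_j$ has unit $L^2$ norm. Let $Q$ be a homogeneous polynomial of degree $2j$. Because $\Phi_j$ vanishes to order $2j$ on $\mathbb S$, the distribution $Q(\partial)\Phi_j$ is a polynomial of degree at most $2j$ restricted to $X$. Integration by parts shows that it is orthogonal to all polynomials of degree less than $2j$. Functions of this form with different $j$ are thus orthogonal. Since $\Phi_j$ is radial, Plancherel's theorem gives

$$\|Q(\partial)\Phi_j\|_{L^2}^2=\int_{\mathbb S}Q^2\,d\omega.$$

In particular, $Z_0,\dots,Z_J$ form an orthonormal basis of the radial polynomials of degree at most $2J$. Write $Z_j(1)$ for the value of $Z_j$ on $\mathbb S$. The polynomial $x\cdot\nabla Z_j-2jZ_j$ has degree less than $2j$, so the divergence theorem applied to $xZ_j^2$ gives $dv_dZ_j(1)^2=d+4j$.

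Averaging over rotations shows that $\sum_{j\le J}Z_j(1)\langle u,Z_j\rangle=\int_{\mathbb S}u\,d\omega$ whenever $u$ is a polynomial of degree at most $2J$. The left side is a functional of norm $O(J)$. By Jackson's theorem, it converges to $\int_{\mathbb S}u\,d\omega$ for every smooth $u$.

Put $Q_j=0$ for $j<N$. For $j\ge N$, put $\nu=\lfloor j/N\rfloor$ and

$$Q_j(\xi)=|\xi|^{2(j-\nu N)}\prod_{i=1}^N\big(|\xi|^{2\nu}-(\theta_i\cdot\xi)^{2\nu}\big).$$

The symbol of $\Delta_1\cdots\Delta_N$ divides $Q_j$. Therefore $\langle u,Z_j\rangle=\langle u,\tilde Z_j\rangle$, where the functions $\tilde Z_j=(\Delta^j-Q_j(\partial))\Phi_j$ are mutually orthogonal. For $j\ge N$ we have $0\le1-Q_j\le1\wedge\sum_i(\theta_i\cdot\xi)^{2\nu}$ on $\mathbb S$, and so

$$\|\tilde Z_j\|_{L^2}^2\le N\int_{\mathbb S}\xi_1^{2\nu}d\omega\le CN\nu^{-(d-1)/2}\le CN(N/j)^{5/2}.$$

It follows that $\sum_jZ_j(1)^2\|\tilde Z_j\|_{L^2}^2\le CN^2+CN^{7/2}\sum_{j\ge N}j^{-3/2}\le CN^3$. This proves (9).

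For general $u$, apply (9) to dilations of its mollifications, integrate over the radius, and pass to the limit. With $s_0=1-N^{-3}$ and $s_0<R<1$, this gives

$$\Big|\int_{s_0<|x|\le R}u\Big|\le CN^{3/2}\int_{s_0}^R\|u\|_{L^2(sX)}\,ds\le CN^{3/2}\|u\|_W\int_{s_0}^1\frac{ds}{\sqrt{1-s}}\le C\|u\|_W.$$

Finally, $\int_{|x|\le s_0}|u|\le C\sqrt{\log N}\,\|u\|_W$ by the Cauchy–Schwarz inequality. $\square$

The output ReLU and the finite sample both hide small sets from the criterion. We therefore need a version of (8) that allows arbitrary values on such sets.

**Lemma 3.** *Fix $N\ge2$. Let $h^{(n)}$ be $N$-ridge sums and $G_n\subseteq X$ measurable sets, with $|X\setminus G_n|\to0$ and $\|h^{(n)}\mathbf 1_{G_n}\|_W\le1$. Then, for every $R<1$ and with the constant of Lemma 2,*

$$\limsup_n\Big|\int_{G_n\cap\{|x|\le R\}}h^{(n)}\Big|\le C\sqrt{\log N}.$$

**Proof.** Put $u_n=h^{(n)}\mathbf 1_{G_n}$. Take a subsequence that realizes the upper limit. Refine it so that the directions $\theta_{i,n}$ converge to some $\theta_i$, and $u_n$ converges weakly to some $u$ with $\|u\|_W\le1$.

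Fix a test function $\phi$ supported in the open ball, and fix sufficiently short vectors $z_i\perp\theta_i$. Let $\delta_n$ be the mixed difference (6) whose steps are the projections of the $z_i$ onto $\theta_{i,n}^\perp$. On the support of $\phi$, the functions $\delta_nu_n$ are bounded in $L^2$. By (6), they vanish there outside a set of volume at most $2^N|X\setminus G_n|$. Hence $\int\phi\,\delta_nu_n\to0$.

Moving the translations onto $\phi$ and taking the limit gives $\int\phi\,\delta u=0$, where $\delta$ has steps $z_i$. Replace $z_i$ by $\epsilon z_i$, divide by $\epsilon^N$ and let $\epsilon\to0$. We obtain $\partial_{z_1}\cdots\partial_{z_N}u=0$ whenever each $z_i\perp\theta_i$. Each $\Delta_i$ is a sum of squares of derivatives orthogonal to $\theta_i$, so Lemma 2 applies to $u$. $\square$

### 3.3. Asymptotic Divergence in Probability

**Theorem 1.** *Let $d\ge6$, let $p$ be deficient, and fix $k\ge1$. There are positive constants $c_*,C_*,m_0$, depending only on $p$, $d$ and $k$, with the following property. For each fixed $m\ge m_0$ there is a constant $K$ such that, with probability tending to one as $n\to\infty$, both statements below hold for all $\rho\ge0$.*

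*(a) Every $\mathbf w$ with $\Gamma_n(\mathbf w)\le c_*n^{1-2/d}/\log m$ satisfies*

$$\|\tilde p_{\mathbf w}-p\|_{L^l}\ge K^{-1}n^{-1/d}\Big(\frac n{\log n}\Big)^{\frac12(1-\frac1l)}\quad\text{for all }1\le l\le\infty,\tag{10}$$

*and also $\|\tilde p_{\mathbf w}-p\|_{L^1}\le Kn^{-1/d}$.*

*(b) Some $\mathbf w$ with $\Gamma_n(\mathbf w)\le C_*n^{1-2/d}/\log m$ satisfies $\|\tilde p_{\mathbf w}-p\|_{L^\infty}\le Kn^{-1/d}$.*

Part (a) covers every global minimizer and the tail of every minimizing sequence. Its lower bound tends to infinity whenever $l>d/(d-2)$, which includes $l=2$. Part (b) shows that the tolerance in (a) has the best possible order in both $n$ and $m$.

**Proof.** Put $\mu=\kappa^{2/d}$. Then $\mu$ has order $n^{-1/d}$, $n\mu^2$ has order $n^{1-2/d}$, and $\tau=o(\mu^2)$. Constants $c,C$ depend only on $p,d,k$, while $K$ may also depend on $m$. They may change from line to line. The symbols $O$ and $o$ refer to $n\to\infty$ with $m$ fixed, and $n$ is always taken large.

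Write $t(x)=1-|x|$. On $X$ we have $ct\le p\le Ct$, so $\|\cdot\|_P$ and $\|\cdot\|_W$ are equivalent. Moreover, for $s>0$ and measurable $A\subseteq X$,

$$|X\cap\{p\le s\}|\le Cs,\qquad P(p\le s)\le Cs^2,\qquad|A|\le C\sqrt{P(A)}.\tag{11}$$

The last bound follows by optimizing $|A|\le Cs+P(A)/s$ over $s$.

*Step 1: the targets.* Let $U_i$ be the $P$-measure of the ball $B(x_i,R_i)$. It is distributed as the $k_n$-th smallest of $n-1$ independent uniform variables. By Chernoff's bound, $\max_i|U_i/\kappa-1|\le n^{-1/5}$ with probability at least $1-2n\exp(-cn^{1/10})$. We work on this event. Let $\bar p_i=U_i/(v_dR_i^d)$ be the average of $p$ over the ball. Then $y_i=\bar p_i+O(n^{-1/5})=\bar p_i+o(\mu)$.

For $x\in X$ and $R\le1$, the ball $B(x,R)$ contains $B((1-R/2)x,R/4)$, on which $t\ge R/4$. Its probability is therefore at least $cR^{d+1}$. Consequently all $R_i$ are at most $r=C_1\kappa^{1/(d+1)}$, for a suitable constant $C_1$. Comparing exponents gives

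$$\mu=o(r),\qquad r^3=o(\mu),\qquad r^4=o(\mu^{3/2}).\tag{12}$$

Define the boundary layer $L=X\cap\{t\le r\}$, and put

$$\beta=-\frac{(v_dp)^{-2/d}\Delta p}{2(d+2)},\qquad\bar\beta=\int_X\beta>0.$$

If $x_i\notin L$, its ball lies in $X$, and Taylor's formula gives

$$\bar p_i=p(x_i)+R_i^2\Big(\frac{\Delta p(x_i)}{2(d+2)}+O(r^2)\Big).$$

Since $R_i^2\le r\,t(x_i)$, we get $\bar p_i=(1+O(r))p(x_i)$. Thus $R_i^2=(1+o(1))\,\mu\,(v_dp(x_i))^{-2/d}$. For $x_i\in L$ we use only that $p$ is Lipschitz on $\mathbb R^d$. Uniformly in $i$,

$$|y_i-p(x_i)+\mu\beta(x_i)|\le o(\mu)\,t(x_i)^{-2/d}\ \ (x_i\notin L),\qquad|y_i-p(x_i)|\le Cr\ \ (x_i\in L).\tag{13}$$

*Step 2: a reference network with too little mass.* Let $\ell$ be the largest integer with $(3\ell+1)^d\le m-1$. Write $\beta=\psi\cdot(1-|x|^2)^{-2/d}$, where $\psi$ is smooth near $X$. Choose a polynomial $\psi_\ell$ of degree at most $\ell$ within $C/\ell$ of $\psi$.

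Let $S_\ell(z)$ be the Taylor polynomial of degree $\ell$ of $(1-z)^{-2/d}$. The Taylor coefficients are positive and decreasing, so on $[0,1)$ the remainder is at most $z^{\ell+1}(1-z)^{-2/d}$. The polynomial $\beta_\ell=\psi_\ell S_\ell(|x|^2)$ has degree at most $3\ell$ and satisfies

$$|\beta-\beta_\ell|\le C(\ell^{-1}+|x|^{2\ell})\,t^{-2/d}.$$

The function $pt^{-4/d}$ is bounded and $t^{-2/d}$ is integrable. If $m_0$ is large, we therefore have $3\ell\ge\deg p$ and

$$\|\beta-\beta_\ell\|_P^2\le C/\ell\le Cm^{-1/d},\qquad\bar\beta/2\le\int_X\beta_\ell\le2\bar\beta.\tag{14}$$

Choose a nonrandom $f^*\in\mathcal F_{m-1}$ within uniform distance $\mu^2$ of $p-\mu\beta_\ell$ on $X$. Using (11) and (14),

$$|f^*-p|\le K\mu,\qquad f^*_-\le K\mu\mathbf 1_{\{p\le K\mu\}},\qquad\int_Xf^*_+\le1-\bar\beta\mu/3.\tag{15}$$

For use in Step 5, put $\zeta=\sum_{j=0}^\ell|x|^{2j}$ and $\chi=\zeta\int_X\beta_\ell\big/\int_X\zeta$. We have $\int_X\zeta\ge c\log m$ and $p\zeta\le C$, so $\|\chi\|_P^2\le C/\log m$.

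Let $\Omega_n$ be the event on which:

- inequalities (3) and the bound on the $U_i$ hold;
- all observations lie in the open ball;
- $\|u\|_{P_n}\le2\|u\|_P$ for the three fixed functions $u=t^{-2/d}$, $\beta-\beta_\ell$ and $\chi$.

Its probability tends to one, by the preceding bounds and the law of large numbers. The rest of the proof is deterministic on $\Omega_n$.

Split $y_i-f^*(x_i)=e_i+\xi_i$, where $e_i=0$ for $x_i\notin L$ and $\xi_i=0$ for $x_i\in L$. By (12)–(15),

$$|e_i|\le C_2r,\qquad\|\xi\|_{P_n}^2\le Cm^{-1/d}\mu^2.\tag{16}$$

*Step 3: the last hidden unit can hide the missing mass.* Fix $\theta\in\mathbb S$ and a number $b$ with $\max_i|x_i|<b<1$. For $\lambda>0$, consider

$$\varphi_\lambda(x)=\big(f^*(x)+a_\lambda\sigma(\lambda(\theta\cdot x-b))\big)_+.$$

By (15) and continuity, we can choose $a_\lambda>0$ so that $\int_X\varphi_\lambda=1$. The penalty in (2) then vanishes. The added sigmoid is at least $1/2$ on the cap $\{\theta\cdot x\ge b\}$, so $a_\lambda$ stays bounded as $\lambda\to\infty$. Hence $\varphi_\lambda(x_i)\to f^*_+(x_i)$ for all $i$. Since the targets are nonnegative,

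$$\frac2n\inf\mathcal L_n\le\|y-f^*_+\|_{P_n}^2\le E_n,\qquad\text{where }E_n=\|y-f^*\|_{P_n}^2.\tag{17}$$

*Step 4: comparison with the reference network.* Let $f\in\mathcal F_m$ be arbitrary, and put

$$g=f_+-f^*,\qquad h=f-f^*,\qquad D=\max(\mu,\|g\|_{P_n}).$$

Then $h$ is a $2m$-ridge sum, $h=g$ on $\{f>0\}$, and $|g|\le|h|+K\mu$ on $X$. On $\{f\le0\}$ we have $|g|\ge p-K\mu$. So (4) and (11) give

$$P(f\le0)\le P(p\le\sqrt D+K\mu)+P(|g|>\sqrt D)\le KD.\tag{18}$$

For $T\le1$ we have $\||h|\wedge T\|_P\le\||g|\wedge1\|_P+T\sqrt{P(f\le0)}$. Lemma 1, (4) and (18) then yield

$$\int_{\mathbb S}\big(|h(sx)|\wedge T\big)\,d\omega\le K(D+T\sqrt D)\qquad(1/2\le s\le1).\tag{19}$$

We use this to show that fitting the boundary layer gains little. Take $T=8C_2r$. From (16) and the inequality $|g|\le(|g|\wedge T)+g^2/T$,

$$2|\langle g,e\rangle_{P_n}|\le\tfrac14\|g\|_{P_n}^2+2C_2r\int_L(|g|\wedge T)\,dP_n.$$

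By (3), the last integral is at most $2\int_L(|g|\wedge T)\,dP+T\tau$. The layer has thickness $r$, and $p\le Cr$ on it. By (19), the last term in the display is therefore at most

$$K\big(r^3D+r^4\sqrt D+r^2\tau\big).$$

Because $D\ge\mu$, (12) shows that this is $o(D^2)$, uniformly in $f$. It is thus at most $\frac14\|g\|_{P_n}^2+m^{-1/d}\mu^2$. Also, $2|\langle g,\xi\rangle_{P_n}|\le\frac14\|g\|_{P_n}^2+4\|\xi\|_{P_n}^2$. Expanding $\|y-f_+\|_{P_n}^2=\|e+\xi-g\|_{P_n}^2$, we conclude that every $f\in\mathcal F_m$ satisfies

$$\tfrac14\|g\|_{P_n}^2-Cm^{-1/d}\mu^2\le\|y-f_+\|_{P_n}^2-E_n\le\tfrac74\|g\|_{P_n}^2+Cm^{-1/d}\mu^2.\tag{20}$$

*Step 5: proof of (b).* The polynomial $p-\mu\beta_\ell+\mu\chi$ has integral one over $X$ and degree at most $3\ell$. Choose $f'\in\mathcal F_m$ within $\mu^2$ of it. As in (15), $f'_-\le K\mu\mathbf 1_{\{p\le K\mu\}}$, so $\int_Xf'_+=1+O(\mu^2)$.

The network $f=f'/\int_Xf'_+$ has zero penalty and satisfies $\|f_+-p\|_{L^\infty}\le K\mu$. For this network, $g=\mu\chi+f'_-+O(\mu^2)$. By (12) and (3), $\|f'_-\|_{P_n}^2\le K\mu^2P_n(L)=o(\mu^2)$. Hence $\|g\|_{P_n}^2\le C\mu^2/\log m$. Apply the upper bound in (20) to this network and the lower bound to all competitors. Its gap is then at most $Cn\mu^2/\log m$, which proves (b).

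*Step 6: proof of (a).* Suppose that $\Gamma_n(\mathbf w)\le c_1n\mu^2/\log m$, where $c_1$ is chosen below. Write $\tilde p_{\mathbf w}=f_+$ with $f\in\mathcal F_m$, and define $g,h,D$ as in Step 4. Put $\eta=3\sqrt{c_1/\log m}$. If $m_0$ is large in terms of $c_1$, then $\eta\le1$, and (17) and (20) give $\|g\|_{P_n}\le\eta\mu$. In particular $D=\mu$.

Define a height and two subsets of $X$ by

$$T_n=\eta\mu/\sqrt\tau,\qquad H=\{|g|>T_n\},\qquad G=\{f>0\}\setminus H.$$

The set $H$ will turn out to carry the spike. By (4), (11) and (18),

$$P(H)\le3\tau,\qquad|H|\le C\sqrt\tau,\qquad\|h\mathbf 1_G\|_P^2\le3\eta^2\mu^2,\qquad|X\setminus G|\to0.\tag{21}$$

We claim that, for each fixed $\delta\in(0,1/2]$,

$$\int_{G\cap\{t<\delta\}}|h|\le K\delta\mu+o(\mu).\tag{22}$$

By (19), the mean of $|h|\wedge\sqrt\mu$ on each sphere of radius in $[1/2,1]$ is at most $K\mu$. Split the domain of integration into three parts.

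- The part where $|h|\le\sqrt\mu$ contributes at most $K\delta\mu$.
- The part where $t<1/n$ contributes at most $CT_n/n=o(\mu)$, since $|h|\le T_n\le\mu\sqrt n$ on $G$.
- The remaining part $A$ occupies a fraction at most $K\sqrt\mu$ of each sphere, by Markov's inequality. So $\int_A1/p\le K\sqrt\mu\log n\to0$, and $\int_A|h|\le\|h\mathbf 1_G\|_P(\int_A1/p)^{1/2}=o(\mu)$.

This proves (22).

Now take any sequence of samples in $\Omega_n$ and of parameters satisfying the gap bound. Lemma 3 and (21) give

$$\limsup_n\frac1\mu\int_{G\cap\{t\ge\delta\}}h\le C\eta\sqrt{\log(2m)}\le C_3\sqrt{c_1},$$

where $C_3$ does not depend on $m$, $\delta$ or $c_1$. Fix $c_1$ so that $C_3\sqrt{c_1}\le\bar\beta/12$. Adding (22) and letting $\delta\to0$ gives $\int_Gh\le(\bar\beta/12+o(1))\mu$. The bound is uniform because the sequence was arbitrary.

The estimate $f_+$ has unit mass and vanishes on $X\setminus(G\cup H)$. Therefore (15) gives

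$$\int_Hf_+=1-\int_Gf^*-\int_Gh\ge\big(\bar\beta/4-o(1)\big)\mu.$$

Since $P(H)=o(\mu)$, Hölder's inequality yields

$$\bar\beta\mu/5\le\int_H(f_+-p)\le\|f_+-p\|_{L^l}\,|H|^{1-1/l}.$$

Together with (21), this proves (10).

It remains to bound the $L^1$ error from above. Since $T_n\to\infty$ and $f^*$ is bounded, we have $f_+>f^*$ on $H$. Both $f_+$ and $p$ have unit mass, so

$$\tfrac12\|f_+-p\|_{L^1}=\int_X(p-f_+)_+\le P(f\le0)+\int_G|h|+\int_X|p-f^*|.$$

The first and last terms are at most $K\mu$ by (18) and (15). For the middle term, use (22) on $\{t<1/2\}$, and use (21) with the Cauchy–Schwarz inequality on $\{t\ge1/2\}$. It too is at most $K\mu$. $\square$

### 3.4. The Kernel Condition

Let $C_n(\mathbf w)=\frac12\sum_i(y_i-\varphi(x_i))^2$, and let $\mathcal X_n$ be the matrix with rows $(x_i,1)$. Let $\mathcal Y(\mathbf w)$ be the $n\times m$ matrix whose $(i,j)$ entry is the derivative of $C_n$ with respect to the input of hidden unit $j$ on observation $i$. The kernel condition of [2] requires, for every $n$ and $\mathbf w$, that $\mathcal X_n^{\mathsf T}\mathcal Y(\mathbf w)=0$ imply $\mathcal Y(\mathbf w)=0$. One might hope that it selects the pdfs for which the estimator converges. In fact it excludes every nonpaltry pdf.

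**Theorem 2.** *Let $d,m,k\ge1$, and let $p$ be nonpaltry over any compact set. Almost surely, for all sufficiently large $n$, there is a $\mathbf w$ with $\mathcal X_n^{\mathsf T}\mathcal Y(\mathbf w)=0$ and $\mathcal Y(\mathbf w)\ne0$.*

**Proof.** Put $\gamma=\frac12\int p^2$ and $E=\{p\ge\gamma/2\}$. This set is compact and nonempty. Choose $\epsilon>0$ so that $p\ge\gamma/4$ within distance $3\epsilon$ of $E$.

For a unit vector $\theta$, let $x_\theta$ maximize $\theta\cdot x$ on $E$. The ball $B(x_\theta+2\epsilon\theta,\epsilon)$ misses $E$, and $(p-\gamma)p\le-\gamma^2/8$ on it. Also $(p-\gamma)p\le0$ everywhere outside $E$. Hence, for some large $R$ and all $\theta$,

$$\int(p-\gamma)p\,e^{R\theta\cdot x}dx\le e^{R\theta\cdot x_\theta}\big(C-ce^{R\epsilon}\big)<0.$$

Define $\Lambda(w,b)=\int(p-\gamma-e^{w\cdot x+b})^2p\,dx$ and $\Lambda_0=\int(p-\gamma)^2p\,dx$. Expanding the square shows that $\Lambda>\Lambda_0$ when $|w|=R$, and that $\Lambda(0,\log\gamma)=\Lambda_0-\gamma^2$. Uniformly for $|w|\le R$, $\Lambda$ tends to $\Lambda_0$ as $b\to-\infty$ and to infinity as $b\to\infty$.

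For large $M$, the minimum of $\Lambda$ on $\Theta=\{|w|\le R,\ |b|\le M\}$ is therefore strictly below its minimum on $\partial\Theta$. It is also positive, since $\Lambda\ge\int_{\{p<\gamma\}}(p-\gamma)^2p>0$. Both properties survive small uniform perturbations of $\Lambda$.

Give all $m$ hidden units input weights $w$, bias $b-\log a$ and output weight $a/m$, and set $a_0=\gamma$. The network computes

$$\varphi(x)=\gamma+a\,\sigma(w\cdot x+b-\log a)>0.$$

As $a\to\infty$, this tends to $\gamma+e^{w\cdot x+b}$, uniformly over $\Theta$ and the support of $p$. Fix $a$ so large that $\int(p-\varphi)^2p$ retains both properties.

By [19], the nearest-neighbor estimate of a uniformly continuous pdf converges uniformly, almost surely, when $k_n/n\to0$ and $k_n/\log n\to\infty$. Applied with $k_n+1$ neighbors, this gives $\max_i|y_i-p(x_i)|\to0$. The uniform law of large numbers then gives $2C_n/n\to\int(p-\varphi)^2p$ uniformly on $\Theta$, almost surely.

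For all large $n$, the restriction of $C_n$ to $\Theta$ thus has a positive minimum at an interior point. There, every column of $\mathcal Y$ equals the vector $u$ with entries

$$u_i=\frac am\big(\varphi(x_i)-y_i\big)\,\sigma'(w\cdot x_i+b-\log a).$$

Since the minimum is positive, $u\ne0$. Since it is interior, $m\mathcal X_n^{\mathsf T}u=\nabla_{(w,b)}C_n=0$. $\square$

## 4. Conclusions

Theorem 2 shows that the hypotheses of the convergence theorem in [2] hold with probability zero, so that theorem is vacuous as stated. The natural improvement is to assume directly what those hypotheses are used for, namely that the criterion is globally minimized. Theorem 1 rules this out. For deficient pdfs in dimension $d\ge6$ and all large fixed widths, any measurable choice of nearly optimal parameters has expected $L^2$ error tending to infinity. The step of [2] that fails is the passage from its Equation (13) to its Equation (9): a fit at the sample points and a unit integral do not control the $L^2$ norm.

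For the same pdfs and widths, three positive statements remain:

- Nearly optimal networks converge in $L^1$ at the exact rate $n^{-1/d}$. The curse of dimensionality thus persists with finitely many parameters and no approximation error.
- Clipping their output at any fixed $M\ge\max p$ restores $L^2$ convergence, because $\|\tilde p_{\mathbf w}\wedge M-p\|_{L^2}^2\le M\|\tilde p_{\mathbf w}-p\|_{L^1}$.
- Without clipping, a gap of order $n^{1-2/d}/\log m$ is necessary for $L^2$ convergence in probability, and uniformly convergent networks exist at a gap of that order.

Theorem 1 does not cover dimensions $d\le5$ or widths below $m_0$, and we do not claim that the exponent in (10) is optimal for $l>1$. It is a statement about the criterion, and it does not determine whether a given run of backpropagation reaches the nearly optimal networks.

## Abbreviations

| | |
|---|---|
| pdf | Probability density function |
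| ReLU | Rectified linear unit |
| SC-NN-4pdf | Soft-constrained neural network for density estimation |
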